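# Budgeted Cover in Hypergraph Streams: The 1/2 Threshold, and the Price of Unequal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a hypergraph whose $n$ nodes carry costs, budgeted cover asks for an affordable set of nodes that meets the most hyperedges. With equal costs, one pass over the hyperedges and $\tilde O(n)$ bits suffice for a near-optimal solution. With unequal costs, the reduced sketch of Nguyen, Thai, Thai, Vu and Dinh pays an extra space factor $R=c_{\max}/c_{\min}$. We ask whether such a factor is inherent, and show that the answer changes exactly at ratio $1/2$. Ratio $1/2-\epsilon$ is attainable in polynomial time and $\tilde O(n)$ bits, while every constant ratio above $1/2$ needs $nR^{\Omega(1)}$ bits for $R\le n$, regardless of running time.

More generally, $\tilde O(nR^{1/K})$ bits give ratio $\frac{K+1}{2K}-\epsilon$ for every integer $K\ge1$. This whole tradeoff is optimal when costs are known during the pass only up to a large constant factor. In that setting, ratio $1-1/e$ takes $\tilde\Theta(nR^{1/3})$ bits.

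## 1 Introduction

Given a hypergraph $\mathcal H=(V,\mathcal E)$ with node costs and a budget, we study the memory needed to find an affordable set of large coverage when each hyperedge is seen only once.

In influence maximization, for example, the hyperedges are reverse reachable sets [16], which are expensive both to store and to regenerate. The costs are the fees of seed users, and a celebrity may cost as much as thousands of ordinary users.

For equal costs the answer is known. The sketch of Bateni, Esfandiari and Mirrokni [2] uses $\tilde O(n)$ bits and loses only $\epsilon$ in the approximation ratio. The BCA algorithm of Nguyen et al. [1] attains ratio $1-1/e-\epsilon$ in similar space on randomly sampled hyperedges. Its *reduced sketch* selects nodes early and discards the hyperedges they cover. For unequal costs, the guarantee stated in [1] is ratio $1-1/\sqrt e-\epsilon\approx0.393$ in space $\tilde O(nR)$.

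In this paper, we show that a polynomial dependence on $R$ belongs to the problem. The best set of cheap nodes depends on which expensive node accompanies it, and a small sketch cannot hold a separate answer for every expensive node. The cheap nodes must therefore be chosen without knowing the expensive ones. With $K$ cost scales, this becomes a $K$-stage online problem whose optimal ratio is
$$\Gamma_K=\frac{K+1}{2K},\qquad\text{that is,}\qquad 1,\ \tfrac34,\ \tfrac23,\ \tfrac58,\ \dots\to\tfrac12 .$$

Our contributions are the following.

- We determine the best ratio in near-linear space. Ratio $1/2-\epsilon$ takes polynomial time and $\tilde O(n)$ bits (Theorem 1). Ratio $1/2+\gamma$ needs $\Omega(nR^{\theta})$ bits for some $\theta=\theta(\gamma)>0$ (Theorem 3). This separates budgets from cardinality constraints.
- We obtain ratio $\Gamma_K-\epsilon$ in $\tilde O(nR^{1/K})$ bits, using exponential time after the pass (Theorem 2).
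- We prove that every step of this tradeoff is optimal if prices can move by a constant factor after the pass. This holds even for i.i.d. hyperedges (Theorem 4).
- We show that ratio $0.99$ needs the full factor $R$, even with exactly known costs (Theorem 5).

## 2 Preliminaries

**Coverage and costs.** Let $\mathcal E$ be a multiset of at most $m$ subsets of $V$, where $|V|=n$. Let $f(S)$ count the hyperedges that meet $S$, and put $f(A\mid S)=f(A\cup S)-f(S)$. The budget $L$ and the costs $c_v\le L$ are positive integers. A set $S$ is *feasible* if $c(S)=\sum_{v\in S}c_v\le L$. The largest coverage of a feasible set is $\mathsf{OPT}$, which we assume is positive.

**Definition 1 (One-pass budgeted cover with slack $\lambda$).** The algorithm knows $n,m,L$, an integer $\lambda\ge1$, and positive integer *list prices* $a_v$ with $a_{\max}/a_{\min}\le R$. It reads the hyperedges once, in an arbitrary order. It then receives costs $c_v\in[a_v,\lambda a_v]$ and outputs a feasible set $S$. The input does not depend on the algorithm's coins. The algorithm has *ratio* $\rho$ if $\Pr[f(S)\ge\rho\,\mathsf{OPT}]\ge1/2$ on every input.

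The case $\lambda=1$, called *known costs*, is the usual streaming problem. Our algorithms succeed with probability $1-1/n$. Space is measured in bits, and $\tilde O$ hides factors polynomial in $\log(nmL)$, $1/\epsilon$ and $K$. All our hard instances have $m,L=O(n)$.

### 2.1 Applications and Related Work

| Result | Costs | Ratio | Space |
|---|---|---|---|
| Sketch of [2] | equal | $1-\epsilon$ | $\tilde O(n)$ |
| Budgeted BCA [1], i.i.d. input | known | $1-1/\sqrt e-\epsilon$ | $\tilde O(nR)$ |
| Theorem 1 | constant slack | $1/2-\epsilon$ | $\tilde O(n)$ |
| Theorem 2 | constant slack | $\Gamma_K-\epsilon$ | $\tilde O(nR^{1/K})$ |
| Theorem 3 | known | $1/2+\gamma$ | $\Omega(nR^{\theta})$ |
| Theorem 4 | large constant slack | $\Gamma_{K+1}+\gamma$ | $\Omega(nR^{1/K})$ |
| Theorem 5 | known | $0.99$ | $\Omega(nR)$ |

*Table 1: One-pass bounds, ignoring running time. The lower bounds are for $R\le n$.*

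**Sampling oracles.** If a fixed oracle supplies unlimited fresh hyperedges after the costs are known, any coverage value can be re-estimated and memory is no obstacle. Our lower bounds do not apply to that case. They apply as soon as the oracle's distribution changes a constant number of times during the pass, or the samples are summarized before prices are final.

**Coverage sketches.** Offline, the best polynomial-time ratio for budgeted cover is $1-1/e$ unless P = NP [5, 6]. Near-linear space algorithms for a cardinality constraint appear in [2, 3, 4]. For budgets, per-node distinct-element sketches give ratio $1-\epsilon$ in $\tilde O(nk_{\max})$ bits, where $k_{\max}$ is the largest size of a feasible set (compare [2]). We know of no earlier lower bound for this problem that grows with $R$.

**Streams of nodes.** In streaming submodular maximization, nodes arrive and the objective is given by a value oracle. With memory close to the solution size, $1/2$ is optimal there for cardinality [7, 13] and knapsack [8] constraints. That barrier has a different cause. In that model $n$ bits record the whole input, so no superlinear bound is possible.

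## 3 Layered Thresholding Algorithm

### 3.1 A Family of Reduced Sketches

Fix $\epsilon\in(0,1)$ and an integer $K\ge1$. Put $\eta=\epsilon/(12K)$ and $\Delta=\lceil R^{1/K}\rceil$. Place $v$ in class $V_j$ for the least $j\ge1$ with $a_v\le a_{\min}\Delta^j$. Write $V_{\le j}=V_1\cup\dots\cup V_j$ and $u_j=\lambda a_{\min}\Delta^j$. Nodes of $V_{\le j}$ cost at most $u_j$, and nodes of $V_j$ cost at least $u_j/(\lambda\Delta)$.

We keep an independent *layer* $(j,h,Z)$ for each $j\le K$, each $h=2^i-1$ with $1\le 2^i\le2n$, and each power of two $Z\le m$. Its parameters are
$$k=\Big\lceil\frac{2\lambda\Delta(h+1)}{\eta}\Big\rceil,\quad z=\Big\lceil\frac{12}{\eta^2}\Big(4k\ln(n+1)+\ln\frac4\eta\Big)\Big\rceil,\quad d=\Big\lceil\frac{5z}{h+1}\Big\rceil,\quad \pi=\min\Big\{1,\frac zZ\Big\}.$$
A layer is a reduced sketch in the sense of [1], built on a subsample and restricted to $V_{\le j}$.

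**Algorithm 1: Layer $(j,h,Z)$.** Start with $H=\emptyset$, $d_H=0$ and $\mathcal E_r=\emptyset$. Sample each arriving hyperedge $E$ with probability $\pi$. For a sampled $E$:

1. If $E$ meets $H$, increase $d_H$ by one. Otherwise store $E\cap V_{\le j}$ in $\mathcal E_r$, if it is nonempty.
2. Suppose some node $v$ now lies in $d$ members of $\mathcal E_r$. If $|H|=h$, abort. Otherwise add $v$ to $H$, delete those members, and increase $d_H$ by $d$.

For $A\subseteq V_{\le j}$, the layer provides the monotone submodular estimate
$$\hat f(A)=\big(d_H+|\{E\in\mathcal E_r:E\cap A\ne\emptyset\}|\big)/\pi .$$
This is $1/\pi$ times the number of sampled hyperedges that meet $A\cup H$.

**Complexity analysis.** Step 2 deletes the newest hyperedge, so all degrees fall below $d$ again. A layer thus holds at most $nd=O(\lambda\Delta\eta^{-3}n\log(n/\eta))$ incidences. All layers together take $\tilde O(\lambda nR^{1/K})$ bits.

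**Choosing a layer.** Call $Z$ *correct* if $Z\le\mathsf{OPT}<2Z$. For $0\le b\le L$, let $h_j(b)$ be the largest available $h$ with $hu_j\le\eta b$. For this choice,
$$c(H)\le hu_j\le\eta b,\qquad\text{and}\qquad |X|\le k\ \text{ whenever } X\subseteq V_j,\ c(X)\le b. \tag{1}$$
Indeed, if $h$ is the largest available value, then $k\ge h\ge n$. Otherwise $(2h+1)u_j>\eta b$, and so $|X|\le\lambda\Delta b/u_j\le k$.

**Lemma 1.** *Let $Z$ be correct, and let $P\subseteq V_{\le j}$ be feasible and independent of the coins of layer $(j,h_j(b),Z)$. With probability at least $1-\eta$, the layer does not abort and*
$$|\hat f(P\cup X\cup Y)-f(P\cup H\cup X\cup Y)|\le\eta\,\mathsf{OPT}$$
*for all feasible $X,Y\subseteq V_j$ with at most $k+1$ nodes each.*

The set $P$ may be much larger than $k$. This allows us to process the classes from cheap to expensive.

Our decoders run after the pass and guess a few parameters. The next lemma removes the guesses.

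**Lemma 2.** *Suppose a decoder maps the layers and each of $N_g$ guesses to a feasible set. Suppose that one guess, determined by the input, gives expected coverage at least $(\rho-\epsilon/2)\mathsf{OPT}$, where $\rho\le1$. Then ratio $\rho-\epsilon$ is attainable with probability $1-1/n$, using $O(\epsilon^{-1}\log n)$ copies of the layers and $\tilde O(n\log(2N_g))$ further bits.*

Both lemmas are proved in Appendix B.

### 3.2 Analysis for Ratio $1/2-\epsilon$

The first decoder uses a density threshold as in [13]. It reserves room for the costliest optimal node, an idea used in [14].

**Algorithm 2: LTA, the Layered Thresholding Algorithm.** The guesses are a node $o$, the value $Z$, and a power $W\in[1,m]$ of $1+\eta$.

1. Put $b=L-c_o$. If $b=0$, return $\{o\}$. Otherwise put $\tau=W/(2b)$ and $P=\emptyset$.
2. For $j=1,\dots,K$, take layer $(j,h_j(b),Z)$, skipping the class if the layer aborted. Put $X=\emptyset$.
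   - Scan the nodes $v\in V_j$ with $c_v\le c_o$. *Accept* $v$ into $X$ if $\hat f(P\cup X\cup\{v\})-\hat f(P\cup X)\ge\tau c_v$.
   - As soon as the nodes accepted in all classes so far cost more than $(1-K\eta)b$, return $P\cup H\cup X$.
   - After the scan, set $P\leftarrow P\cup H\cup X$.
3. Return $P\cup\{o\}$.

**Theorem 1.** *Ratio $1/2-\epsilon$ is attainable in one pass, polynomial time and $\tilde O(\lambda n)$ bits.*

*Proof.* Take $K=\max\{1,\lceil\log_2R\rceil\}$, so that $\Delta\le2$. By (1), the sets $H$ cost at most $K\eta b$ in total. The other output nodes cost at most $(1-K\eta)b+c_o$. Hence the output $S$ is feasible.

Let $O$ be optimal. Consider the guess in which $o$ is a costliest node of $O$, $Z$ is correct, and $W\le\mathsf{OPT}<(1+\eta)W$. If $b=0$, then $S=O$. Otherwise put $O_j=(O\setminus\{o\})\cap V_j$. By (1), both $X$ and $O_j$ have at most $k+1$ nodes. The set $P$ entering class $j$ depends only on earlier layers. So, with probability at least $1-K\eta$, the conclusion of Lemma 1 holds in every class reached. Assume this, and consider two cases.

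- *LTA returns in Step 2.* Each class increases the true coverage by at least $\tau c(X)-2\eta\mathsf{OPT}$. Therefore
$$f(S)\ge(1-K\eta)W/2-2K\eta\mathsf{OPT}\ge(1/2-3K\eta)\mathsf{OPT}.$$
- *LTA returns in Step 3.* Every node of $O_j\setminus X$ was rejected. Submodularity of $\hat f$ and Lemma 1 give $f(O_j\mid P\cup H\cup X)\le\tau c(O_j)+2\eta\mathsf{OPT}$. Since $o\in S$,
$$\mathsf{OPT}\le f(S)+\sum_jf(O_j\mid S)\le f(S)+W/2+2K\eta\mathsf{OPT}.$$

Thus $\mathbb E f(S)\ge(1/2-4K\eta)\mathsf{OPT}$. There are polynomially many guesses, and Lemma 2 completes the proof. ∎

## 4 Pair Sampling Algorithm

### 4.1 The Algorithm

To beat $1/2$, the cheap nodes must be unlikely to duplicate what the expensive nodes will cover later. We therefore choose a list of solutions whose *pairs* cover as much as possible, and buy a single random member.

**Algorithm 3: PSA, the Pair Sampling Algorithm.** The guesses are $Z$ and nonnegative integers $b_1,\dots,b_K$ with sum at most $L$. Put $t=\lceil1/\eta\rceil+1$, $P=\emptyset$, and
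$$\mathcal X_j=\{X\subseteq V_j:\ c(X)\le b_j-h_j(b_j)u_j\}.$$
For $j=1,\dots,K$, take layer $(j,h_j(b_j),Z)$, skipping the class if the layer aborted.

1. If $j<K$, find $X_1,\dots,X_t\in\mathcal X_j$, with repetitions allowed, that maximize $\sum_{\alpha\ne\beta}\hat f(P\cup X_\alpha\cup X_\beta)$. Let $X=X_\alpha$ for a uniformly random $\alpha$.
2. If $j=K$, let $X\in\mathcal X_K$ maximize $\hat f(P\cup X)$.
3. Set $P\leftarrow P\cup H\cup X$.

Return the final set $S=P$. Class $j$ spends at most $b_j$, so $S$ is feasible.

### 4.2 The Analysis

Let $O$ be optimal. Fix the correct $Z$ and the guesses $b_j=c(O\cap V_j)$.

**Lemma 3.** *There are sets $Y_j\in\mathcal X_j$ with $f(Y_1\cup\dots\cup Y_K)\ge(1-2\eta)\mathsf{OPT}$.*

*Proof.* Assign each hyperedge covered by $O$ to one node of $O$ in it. Call the number assigned to $v$ its weight. If $h_j(b_j)=0$, take $Y_j=O\cap V_j$.

Otherwise every node of $V_j$ costs at most $u_j\le\eta b_j$. Delete nodes of $O\cap V_j$ in increasing order of weight per cost, until the deleted cost reaches $\eta b_j$. The remainder $Y_j$ lies in $\mathcal X_j$. At most a $2\eta$ fraction of the cost was deleted, and hence at most that fraction of the weight. Finally, the coverage of the remaining nodes is at least their weight. ∎

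**Lemma 4.** *Let $r=K-j+1$ and $Y_{\ge j}=Y_j\cup\dots\cup Y_K$. Conditioned on the run before class $j$, with current set $P$,*
$$\mathbb E[f(S)-f(P)]\ge\Gamma_r\,f(Y_{\ge j}\mid P)-4r\eta\mathsf{OPT}.$$

*Proof.* The gain is always nonnegative, and $f(Y_{\ge j}\mid P)\le\mathsf{OPT}$. So the failure event of Lemma 1 costs at most $\eta\mathsf{OPT}$. It suffices to fix a layer that satisfies that lemma and prove the bound with error $(4r-1)\eta\mathsf{OPT}$.

We use induction on $r$. For $r=1$, the choice of $X$ gives the bound with error $2\eta\mathsf{OPT}$.

Let $r>1$. All sums over $E$ below range over the hyperedges missed by $P$. Let $q_E$ be the fraction of indices $\alpha$ for which $H\cup X_\alpha$ misses $E$.

Replacing one $X_\alpha$ by $Y_j$ cannot increase the objective of Step 1. Averaging this fact over $\alpha$ gives
$$\frac1t\sum_\beta\hat f(P\cup Y_j\cup X_\beta)\le\frac1{t(t-1)}\sum_{\alpha\ne\beta}\hat f(P\cup X_\alpha\cup X_\beta).$$
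Apply Lemma 1 to both sides and subtract $\frac1t\sum_\beta f(P\cup H\cup X_\beta)$. This yields
$$\sum_{E\cap Y_j\neq\emptyset}q_E\le\frac t{t-1}\sum_Eq_E(1-q_E)+2\eta\mathsf{OPT}\le\sum_Eq_E(1-q_E)+3\eta\mathsf{OPT}. \tag{2}$$
The last step uses $\sum_E(1-q_E)\le\mathsf{OPT}$, which holds because each $H\cup X_\alpha$ is feasible.

Write $\Gamma=\Gamma_{r-1}\le1$. By induction, the expected gain is at least
$$\sum_E(1-q_E)+\Gamma\sum_{E\cap Y_{\ge j+1}\ne\emptyset}q_E-4(r-1)\eta\mathsf{OPT}.$$
By $\Gamma$ times (2), this is at least
$$\sum_E\Big[(1-q_E)(1-\Gamma q_E)+\Gamma q_E\,\mathbf 1\{E\cap Y_{\ge j}\ne\emptyset\}\Big]-(4r-1)\eta\mathsf{OPT}.$$
Every bracket is nonnegative. When $E$ meets $Y_{\ge j}$, the bracket equals
$$1-q_E+\Gamma q_E^2\ \ge\ 1-\frac1{4\Gamma_{r-1}}\ =\ \Gamma_r.\qquad∎$$

**Theorem 2.** *For every $K\ge1$, ratio $\Gamma_K-\epsilon$ is attainable in one pass and $\tilde O(\lambda nR^{1/K})$ bits.*

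*Proof.* Lemmas 3 and 4 give $\mathbb Ef(S)\ge(\Gamma_K-6K\eta)\mathsf{OPT}=(\Gamma_K-\epsilon/2)\mathsf{OPT}$. Apply Lemma 2 with $\log N_g=O(K\log(2mL))$. The exhaustive searches need only $\tilde O(tn)$ working bits. ∎

### 4.3 Comparison to Earlier Multi-Stage Schemes

The value $\Gamma_2=3/4$ is the optimal ratio for *addition-robust* coverage maximization, due to Dütting et al. [9]. Lemma 4 extends their guarantee to any number of stages. Our pair objective is close to the quadratic potential that Braverman, Mao and Weinberg [10] use to summarize valuations. Feng and Niazadeh [11] use stagewise convex programs for fractional matching, where $K$ stages give the different ratio $1-(1-1/K)^K$. The stages are part of the model in [9, 11], whereas here they are forced by limited memory, as we show next.

## 5 Lower Bounds

The hard instance has $K$ levels of nodes. A higher-level node covers only hyperedges that avoid a particular choice at all lower levels. There are too many such choices to remember, and a key disclosed later tells which one matters.

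An algorithm could still remember one choice and ignore the key. To make this unprofitable, we split the stream into $p$ phases. A node that disagrees with a key never appears again, so it can exploit a wrong choice in only one phase.

The shrinking region available to successive levels resembles the online instances of [12]. Late disclosure of keys is a standard indexing device, used for coverage in [8].

### 5.1 The Hard Hypergraph

**Parameters.** Fix constant integers $K\ge2$ and $p,\lambda\ge1$, and constants $\eta,\zeta\in(0,1/K)$. Here $\eta$ is unrelated to the $\eta$ of Section 3. Put
$$D=K/\zeta,\qquad M=\lceil D/\eta\rceil,\qquad\theta=1/(p+p^2+\dots+p^{K-1}).$$
For an integer $B\ge1$, let $F_0=1$ and $F_j=BF_{j-1}^p$ for $1\le j<K$. Then $F_{K-1}^p=B^{1/\theta}$. Let $N$ be a positive multiple of $\lambda B^{1/\theta}$, and put $k_j=N/F_{j-1}^p$ for $1\le j\le K$. Each $k_j$ is an integer at least $\lambda$, and
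$$F_jk_j=BN\qquad(j<K). \tag{3}$$
Let $T_j=[F_1/F_0]\times\dots\times[F_j/F_{j-1}]$, so that $|T_j|=F_j$. The set $T_0$ contains only the empty string. We write $t_{\le l}$ for the prefix of $t$ of length $l$.

**Nodes.** An *item* of level $j$ is a triple $(j,\sigma,\ell)$ with a slot $\sigma\in[k_j]$ and a label $\ell\in[M]$. A *node* of level $j$ consists of a slot $\sigma$ and, for each phase $i\in[p]$, a tag $t^i\in T_{j-1}$ and a label $\ell^i\in[M]$. In phase $i$, this node *uses* the item $(j,\sigma,\ell^i)$. Each level has $NM^p$ nodes, for a total of $n_0=KNM^p$.

**Keys and tables.** Independently for each phase $i$, draw a uniform key $\kappa^i\in T_{K-1}$ and a table of independent uniform labels
$$\xi^i(j,t,\sigma)\in[M]\qquad(j<K,\ t\in T_j,\ \sigma\in[k_j]).$$
In phase $i$, a tag $t\in T_{j-1}$ *names* the items $(l,\sigma,\xi^i(l,t_{\le l},\sigma))$ for all $l<j$ and $\sigma\in[k_l]$. The items named by $\kappa^i$ are called *secret*.

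A node is *alive* in phase $i$ if $t^{i'}$ is a prefix of $\kappa^{i'}$ for every $i'<i$. An alive node is *true* in phase $i$ if $t^i$ is a prefix of $\kappa^i$, and is a *decoy* otherwise. Each node is a decoy in at most one phase.

**Hyperedges.** Put $U_j=1-j/K$ for $0\le j<K$, and $U_K=\zeta$. Let
$$x_j=\ln(U_{j-1}/U_j),\qquad q_j=1-e^{-x_j/k_j}.$$
To draw a hyperedge of phase $i$, switch on each item of level $j$ independently with probability $q_j$. The hyperedge contains an alive node exactly when the item it uses is on and all items named by its tag $t^i$ are off. This distribution does not depend on $\kappa^i$.

The stream lists $\lceil n_0/\eta^2\rceil$ independent hyperedges from each phase, in order. Let $m$ be its length.

**Prices.** Consider the concave function
$$G(y)=1-\frac1K\sum_{j=1}^K\exp\Big(-\sum_{l\le j}x_ly_l\Big).$$
At the all-ones vector, $G(\mathbf 1)=1-\frac1K\sum_{j=1}^KU_j\le\Gamma_K$. Its partial derivatives there, and their sum, are
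$$g_l=\frac{x_l}K\sum_{j\ge l}U_j\ge\frac{x_l}D,\qquad g=\sum_lg_l=\frac1K\sum_{j=1}^KU_j\ln\frac1{U_j}\le\frac1e .$$
We price the levels by this gradient, so that moving money between them does not help. Give each node of level $j$ the weight $\omega_j=g_j/k_j$ and the list price $a_j=\lceil Q\omega_j\rceil$, where $Q=\lceil KN/\eta\rceil$. Set $L=\sum_jk_ja_j\le Q(g+\eta)$. Then
$$q_j\le D\omega_j,\qquad\omega(S)\le g+\eta\le1\ \text{ for every feasible }S. \tag{4}$$
Since $k_j\ge\lambda$, every node stays affordable if its price is multiplied by $\lambda$.

**Sizes.** Let $C=\max\{2\max_jg_j/\min_jg_j,\ \lambda KM^p\}$, a constant. The list prices have ratio at most $CB^{1/\theta}$. Given $C\le R\le n$, take $B=\lfloor(R/C)^\theta\rfloor$ and the largest admissible $N$ with $n_0\le n$. Then $n_0\ge n/2$. Pad to $n$ nodes with isolated nodes of price $a_1$. We obtain
$$BN/M^2=\Omega(nR^\theta). \tag{5}$$

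### 5.2 The Analysis

Let $w(S)$ be the expectation of $f(S)/m$ for a fixed set $S$, given the keys and tables.

**Lemma 5.** *Some set $S^*$ of nodes that are true in every phase has list price $L$, weight $g$, and $w(S^*)=1-\zeta$.*

*Proof.* Take one node per slot. Its tags are prefixes of the keys, and in each phase it uses the secret item of its slot. At level $K$, it uses label $1$. If any item used by $S^*$ is on, then a node using such an item of the lowest level lies in the hyperedge. All these items are off with probability $\prod_je^{-x_j}=\zeta$. ∎

Let $S_{\rm dec}$ be the set of nodes of $S$ that are decoys in some phase. Let $s_{ij}$ count the secret items of level $j$ used by $S$ in phase $i$, and put
$$\mathrm{hit}(S)=\frac1p\sum_{i=1}^p\sum_{j<K}q_js_{ij}.$$

**Lemma 6.** *Every feasible $S$ satisfies $w(S)\le\Gamma_K+\eta+\frac Dp\,\omega(S_{\rm dec})+\mathrm{hit}(S)$.*

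*Proof.* Fix a phase $i$. By (4), its decoys in $S$ cover a hyperedge with probability at most $D$ times their weight. The nodes that use secret items cover it with probability at most $\sum_jq_js_{ij}$.

The remaining alive nodes of $S$ are true and use non-secret items. Suppose they use $y_jk_j$ distinct items of level $j$. Let $J$ be the lowest level at which a secret item is on, with $J=K$ if there is none. Then $\Pr[J=j]=U_{j-1}-U_j=1/K$ for $j<K$, and $\Pr[J=K]=U_{K-1}=1/K$.

These nodes cover the hyperedge exactly when one of their items of level at most $J$ is on. Their items are independent of $J$, so this has probability $G(y)$. By concavity and (4),
$$G(y)\le G(\mathbf 1)+\sum_jg_j(y_j-1)\le\Gamma_K+\omega(S)-g\le\Gamma_K+\eta .$$
Now average over the phases. Each decoy is counted in only one of them. ∎

**Lemma 7.** *The output $S$ of an algorithm with $s\le BN/M^2$ bits satisfies $\mathbb E\,\mathrm{hit}(S)\le2\eta$.*

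*Proof.* Fix a phase $i$ and a level $j<K$. Let $\mathsf{Mem}$ be the memory after phase $i$. Let $\Psi$ consist of the algorithm's coins together with the keys, tables and switch outcomes of all other phases. The rest of the input is determined by $\Psi$ and $\kappa^i$; this includes the final costs in each application below. So $S$ is a function of $(\mathsf{Mem},\Psi,\kappa^i)$.

The entries of $\xi^i$ are independent of each other and of $\Psi$. Hence
$$\sum_{t\in T_j}\sum_{\sigma}I\big(\xi^i(j,t,\sigma);\mathsf{Mem},\Psi\big)\le I(\xi^i;\mathsf{Mem}\mid\Psi)\le s.$$
The key $\kappa^i$ is independent of $(\xi^i,\mathsf{Mem},\Psi)$. Thus the secret label $\Lambda_\sigma=\xi^i(j,\kappa^i_{\le j},\sigma)$ is uniform and independent of $\kappa^i$, and
$$\sum_\sigma I(\Lambda_\sigma;S)\le\sum_\sigma I(\Lambda_\sigma;\mathsf{Mem},\Psi\mid\kappa^i)\le s/F_j .$$

Let $S_j$ be the set of level-$j$ nodes of $S$. If each $\Lambda_\sigma$ were independent of $S$, we would have $\mathbb Es_{ij}\le\mathbb E|S_j|/M$. Pinsker's inequality, Cauchy–Schwarz and (3) therefore give
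$$\mathbb Es_{ij}\le\frac{\mathbb E|S_j|}M+\sum_\sigma\sqrt{I(\Lambda_\sigma;S)}\le\frac{\mathbb E|S_j|}M+k_j\sqrt{\frac s{BN}}\le\frac{\mathbb E|S_j|+k_j}M.$$
Multiply by $q_j\le D\omega_j$, sum over $j$, and average over $i$. The result is at most $D(\mathbb E\,\omega(S)+g)/M\le2\eta$. ∎

By Hoeffding's inequality, $|f(A)/m-w(A)|\le\eta$ for all node sets $A$, except with probability at most $2^{n_0+1}e^{-2n_0}\le1/10$. If $s\le BN/M^2$, Markov's inequality gives $\mathrm{hit}(S)\le10\eta$ except with probability $1/5$. So, with probability at least $7/10$,
$$\frac{f(S)}m\le\Gamma_K+12\eta+\frac Dp\,\omega(S_{\rm dec}),\qquad\frac{f(S^*)}m\ge1-\zeta-\eta. \tag{6}$$

**Theorem 3.** *For every $\gamma\in(0,1/2)$ there are $\theta,C>0$ such that, for $C\le R\le n$, ratio $1/2+\gamma$ with known costs requires $\Omega(nR^\theta)$ bits.*

*Proof.* Take $K=\lceil1/\gamma\rceil$, $\zeta=\eta$, $\lambda=1$ and $p=M$. By (4), the decoy term in (6) is at most $\eta$. So an algorithm with at most $BN/M^2$ bits satisfies, with probability at least $7/10$,
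$$\frac{f(S)}{\mathsf{OPT}}\le\frac{\Gamma_K+13\eta}{1-2\eta}. \tag{7}$$
Since $\Gamma_K\le1/2+\gamma/2$, this is below $1/2+\gamma$ for small enough $\eta$. On some fixed input the algorithm then succeeds with probability at most $3/10$. The bound follows from (5). ∎

**Theorem 4.** *For every $K\ge2$ and $\gamma>0$ there are constants $\lambda,C$ such that, for $C\le R\le n$, ratio $\Gamma_K+\gamma$ with slack $\lambda$ requires $\Omega(nR^{1/(K-1)})$ bits. This holds even for hyperedges drawn i.i.d. from a single oracle.*

*Proof.* Take $\zeta=\eta$, $p=1$ and $\lambda=M$, so that $\theta=1/(K-1)$. After the pass, multiply the price of every decoy by $\lambda$. The set $S^*$ remains feasible, and every feasible $S$ has $\omega(S_{\rm dec})\le L/(\lambda Q)\le1/M$. Hence (7) holds again. Choose $\eta$ small enough and apply (5). ∎

**Corollary 1.** *Fix $K\ge1$ and $\rho\in(\Gamma_{K+1},\Gamma_K)$. For every large enough constant slack and $C\le R\le n$, the space complexity of ratio $\rho$ is $\tilde\Theta(nR^{1/K})$. Since $5/8<1-1/e<2/3$, ratio $1-1/e$ takes $\tilde\Theta(nR^{1/3})$ bits.*

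## 6 Extensions

### 6.1 Near-Exact Solutions with Known Costs

**Theorem 5.** *For some constant $C$ and all $C\le R\le n$, ratio $0.99$ with known costs has space complexity $\tilde\Theta(nR)$. The lower bound is $\Omega(nR)$.*

*Proof.* The upper bound is Theorem 2 with $K=1$. For the lower bound take $K=2$, $p=\lambda=1$, $\zeta=1/8$ and $\eta=10^{-3}$. Then $D=16$ and $\theta=1$.

After the $m$ hyperedges, append $\lceil D\omega_jm\rceil$ copies of $\{v\}$ for each true node $v$ of level $j$. These $O(n)$ hyperedges depend only on the key. So Lemma 7 still applies, and (6) holds for the first $m$ hyperedges.

The appended hyperedges add at most $D\omega(S\setminus S_{\rm dec})m+n_0$ to $f(S)$, where $n_0\le\eta m$. They add at least $Dgm$ to $f(S^*)$. Using (4) and $Dg<6$, we get
$$\frac{f(S)}{\mathsf{OPT}}\le\frac{3/4+Dg+29\eta}{7/8+Dg-\eta}\le\frac{6.779}{6.874}<0.99$$
with probability at least $7/10$, whenever $s\le BN/M^2$. Now apply (5). ∎

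### 6.2 Partition Matroids

In the proof of Theorem 3, replace the budget by a limit of $k_j$ nodes from each level $j$. The set $S^*$ obeys these limits, and every set that obeys them satisfies (4). Taking $R=n$, the same proof shows that ratio $1/2+\gamma$ needs $\Omega(n^{1+\theta})$ bits under a known partition matroid with $O(1/\gamma)$ parts.

## 7 Conclusion

Unequal costs lower the best one-pass ratio in near-linear space from $1-\epsilon$ to $1/2$. With a large constant price slack, the optimal space for higher ratios is given by the sequence $\frac{K+1}{2K}$.

Two questions remain. For exactly known costs, our exponents of $R$ at ratio $1/2+\gamma$ do not match: the upper bound is $O(\gamma)$ and the lower bound is $\gamma^{O(1/\gamma)}$. We also do not determine the best tradeoff above $1/2$ for polynomial-time decoders.

## A Concentration Inequalities

Let $X$ be a sum of $r$ independent Bernoulli variables with $\mathbb EX\le\bar\mu$, and let $0<\beta\le1$. The Chernoff and Hoeffding bounds state that
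$$\Pr[|X-\mathbb EX|>\beta\bar\mu]\le2e^{-\beta^2\bar\mu/3},\qquad\Pr[|X-\mathbb EX|>\beta r]\le2e^{-2\beta^2r}.$$
By Pinsker's inequality, the joint law of two random variables is within total variation distance $\sqrt{I}$ of the product of their marginals, where $I$ is their mutual information in bits.

We also use the first algorithm of [15], which stores the smallest hash values of a subset of $[m]$. With $O(\beta^{-2}\log m\log(1/\delta))$ bits, it estimates the size of the subset within a factor $1\pm\beta$ with probability $1-\delta$. When the hash functions are shared, the sketches of several sets determine the sketch of their union.

## B Omitted Proofs

*Proof of Lemma 1.* Fix $P$. Consider all sets of the form $A$ or $P\cup A$, with $|A|\le4k$, whose coverage is at most $4\mathsf{OPT}$. There are at most $2(n+1)^{4k}$ of them. We claim that, with probability at least $1-\eta$, the sampled coverage of each is within $\eta\pi\mathsf{OPT}$ of its mean.

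This is trivial if $\pi=1$. Otherwise $\pi\mathsf{OPT}\ge z$. Chernoff's bound with $\bar\mu=4\pi\mathsf{OPT}$ and $\beta=\eta/4$ gives failure probability at most $2e^{-\eta^2z/12}$ per set. The claim follows from a union bound and the choice of $z$. Assume this event.

- *The layer does not abort.* An abort produces $h+1$ nodes that cover at least $(h+1)d\ge5z$ sampled hyperedges. By (1), these nodes form a feasible set plus one affordable node, so their true coverage is at most $2\mathsf{OPT}$. Since $\pi\mathsf{OPT}<2z$, their sampled coverage is at most $(2+\eta)\pi\mathsf{OPT}<5z$. This is a contradiction.
- *The estimates are accurate.* The set $A=H\cup X\cup Y$ has at most $h+2(k+1)\le4k$ nodes. The set $P\cup A$ is a union of four feasible sets, so the claim applies to it. Dividing by $\pi$ gives the stated bound. ∎

*Proof of Lemma 2.* Coverage lies in $[0,\mathsf{OPT}]$. So the distinguished guess achieves at least $(\rho-3\epsilon/4)\mathsf{OPT}$ with probability at least $\epsilon/4$. Run $r=\lceil4\epsilon^{-1}\ln(2n)\rceil$ independent copies of the layers and the decoder. With probability at least $1-1/(2n)$, one of the $rN_g$ candidates is this good.

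Independently, keep for every node the sketch from [15] of the stream positions of its hyperedges. Use shared hash functions, $\beta=\epsilon/8$ and $\delta=1/(2nrN_g)$. The candidates are independent of these sketches. So, with probability at least $1-1/(2n)$, all their coverages are estimated within a factor $1\pm\epsilon/8$.

Generate the candidates one at a time and keep the one with the largest estimate. Its coverage is at least $(1-\epsilon/4)(\rho-3\epsilon/4)\mathsf{OPT}\ge(\rho-\epsilon)\mathsf{OPT}$. ∎
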